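# Projectively Partitionable Variational Inequalities and a Converse to the Dafermos–McKelvey Uniqueness Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partitionable variational inequality joins independent blocks by an antisymmetric linear coupling, and it has at most one solution whenever the blocks are strictly monotone. We ask which other couplings give the same guarantee. We consider four times continuously differentiable couplings which contribute nothing to the monotonicity of any single block, and whose Jacobian blocks of rank at least two strongly connect the system at every point. Such a coupling gives the guarantee if and only if it satisfies an antisymmetric linear relation when each block is written in homogeneous coordinates. It is then a rational function. On the whole space it is affine, and antisymmetric up to constant weights. On an orthant it can be nonlinear. We also treat finite games which satisfy the rank condition at one mixed profile. Such a game has a unique equilibrium under every strictly convex, continuously differentiable regularization if and only if it is strategically equivalent to a weighted zero-sum polymatrix game.

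**Key Words.** Variational inequalities, partitionable functions, uniqueness, $P_0$-functions, homogenization, sensitivity analysis, polymatrix games.

## 1. Introduction

Equilibrium models are usually assembled from parts. Cost, supply, and demand functions each describe one sector, and further terms link the sectors together. The result is a variational inequality VI($F,K$), which asks for $\bar x\in K=K_1\times\cdots\times K_m$ such that

$$F(\bar x)^T(x-\bar x)\ge 0,\qquad \forall x\in K,$$

with a state function of the form

$$F_i(x)=f_i(x_i)+C_i(x),\qquad i=1,\dots,m.$$

The sector functions $f_i$ are often known only qualitatively, while the coupling $C$ is part of the design of the model.

Dafermos and McKelvey (Ref. 1) call $F$ partitionable, with partitions $f_i$, if

$$[F(x)-F(y)]^T(x-y)=\sum_{i=1}^m[f_i(x_i)-f_i(y_i)]^T(x_i-y_i),\qquad \forall x,y\in K. \tag{1}$$

They prove that these functions are exactly the separable functions plus antisymmetric linear couplings. They also show that strict monotonicity of the partitions leaves room for at most one solution.

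In this paper, we ask the converse question. If a coupling gives uniqueness for all strictly monotone partitions, must it be linear and antisymmetric? Constant positive weights on the blocks must be allowed, as in Rosen (Ref. 2), since they do not change the solutions. We also assume that $C$ is smooth and contributes nothing to the monotonicity of any single block, and that the Jacobian blocks of rank at least two strongly connect the system at every point.

The answer is negative, but the exceptions can be determined completely. Under these assumptions, uniqueness is preserved if and only if (1) holds after the $i$th block on each side is weighted by $\tau_i(x)\tau_i(y)$, for some positive functions $\tau_i$. This happens exactly when $C$ comes from an antisymmetric linear relation in homogeneous coordinates. Thus, a purely qualitative requirement confines $C$ to a finite-dimensional family of rational functions, and the variational inequality becomes partitionable after homogenization.

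Uniqueness under monotone diagonal perturbations has long been associated with the $P_0$ property [see Fiedler and Pták (Ref. 3), Sandberg and Willson (Ref. 4), Moré and Rheinboldt (Ref. 5), and, for product sets, Facchinei and Pang (Ref. 6)]. That property is a sign condition and supplies no formula for $C$. For two players, Moulin and Vial (Ref. 7) and Adler *et al.* (Ref. 8) derive zero-sum structure from qualitative opposition of interests. Khong and van der Schaft (Ref. 9) prove a related converse for a feedback loop of two passive systems.

The closest work on many blocks is that of So and Ma (Ref. 10). For multilinear games, they pass from a spectral condition imposed for all regularizers to the $P_0$ property, and then to a form of Pareto optimality. To our recollection, an earlier version of their paper also relates that condition to weighted antisymmetry of the Jacobian at one point. Here we assume only uniqueness, allow nonlinear couplings, and determine the coupling on all of $K$. We know of no earlier classification of this kind.

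Two of our tools are borrowed. The homogenization is the one used by Andersen and Ye (Ref. 11) for monotone complementarity problems. Lifting to a null cone and applying the Gauss equation is the classical method behind Liouville's theorem and conformal rigidity [see Dajczer and Tojeiro (Ref. 12)]. We apply it to a product of null cones.

Section 2 contains the definitions and the sign condition. Section 3 determines the Jacobian at a single point, and Section 4 proves the structure theorem. Section 5 draws the consequences for variational inequalities, including sensitivity analysis. Section 6 gives nonlinear examples, treats finite games, and shows that the rank condition cannot be omitted.

## 2. Couplings and Projectively Partitionable Functions

Throughout, $m\ge2$, each $K_i\subseteq\mathbb R^{n_i}$ is closed and convex with nonempty interior, and $n=\sum_i n_i$. We write $f(x)=(f_1(x_1),\dots,f_m(x_m))$. For a continuous function $C:K\to\mathbb R^n$, let

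$$g_i(x,y)=[C_i(x)-C_i(y)]^T(x_i-y_i).$$

Thus, $f+C$ is partitionable with partitions $f_i$ exactly when $\sum_i g_i=0$.

**Definition 2.1.** The function $C$ is a coupling if $g_i(x,y)=0$ whenever $x$ and $y$ differ only in block $i$. A coupling preserves uniqueness if VI($f+C,K$) has at most one solution for every choice of continuous, strictly monotone functions $f_i$.

The first condition is (1), restricted to pairs which differ in one block. It holds, for instance, if each $C_i$ is independent of $x_i$. Some such condition is needed to tell the coupling from the partitions, since every monotone $C$ gives uniqueness.

**Definition 2.2.** The function $F=f+C$ is projectively partitionable, with partitions $f_i$, if there are continuous functions $\tau_i:K\to(0,\infty)$, called scales, such that

$$\sum_{i=1}^m\tau_i(x)\tau_i(y)\,g_i(x,y)=0,\qquad\forall x,y\in K. \tag{2}$$

**Definition 2.3.** A block matrix $A=(A_{ij})$ is rank-two connected if the directed graph on $\{1,\dots,m\}$ with an arc $j\to i$ whenever $i\neq j$ and $\operatorname{rank}A_{ij}\ge2$ is strongly connected.

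We apply this condition to the Jacobian $J(x)$ of $C$, whose blocks are $J_{ij}=\partial C_i/\partial x_j$. Blocks of rank zero or one may also be present. The condition holds in the traffic model of Ref. 1 if there are at least two origin/destination pairs. It holds in the market model there if there are at least two markets of each kind.

Our first theorem is a version of the known link between uniqueness and the $P_0$ property.

**Theorem 2.1.** For a coupling $C$, the following statements are equivalent:

(i) $C$ preserves uniqueness;

(ii) VI($f+C,K$) has at most one solution whenever each $f_i$ is the gradient of a strictly convex quadratic function;

(iii) for all distinct $x,y\in K$, there is an $i$ with $x_i\ne y_i$ and $g_i(x,y)\ge0$.

**Proof.** Since $K$ is a product, any two solutions $x,y$ of VI($F,K$) satisfy

$$[F_i(x)-F_i(y)]^T(x_i-y_i)\le0,\qquad i=1,\dots,m.$$

If the $f_i$ are strictly monotone, then $g_i(x,y)<0$ whenever $x_i\ne y_i$. Hence (iii) implies (i), which clearly implies (ii).

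Suppose that (iii) fails. Contracting a violating pair slightly toward an interior point, we obtain a violating pair in the interior of $K$. Among such pairs, choose $x,y$ differing in as many blocks as possible.

If $x_i=y_i$, then $C_i(x)=C_i(y)$. Otherwise, we could replace $x_i$ by $x_i-\epsilon[C_i(x)-C_i(y)]$. For small $\epsilon>0$, this makes $g_i$ negative and keeps the other strict inequalities, contrary to the choice of the pair.

If $x_i=y_i$, let $H_i=I$. Otherwise, put $h=x_i-y_i$ and $d=C_i(y)-C_i(x)$, so that $d^Th>0$, and let

$$H_i=I-hh^T/h^Th+dd^T/d^Th.$$

This matrix is symmetric positive definite, and $H_ih=d$. With $f_i(s)=H_i(s-x_i)-C_i(x)$, both $x$ and $y$ are zeros of $f+C$. Thus, (ii) fails. □

Equation (2) implies both that $C$ is a coupling and that (iii) holds. Therefore, every $C$ satisfying (2) preserves uniqueness. The next two sections establish the converse under our assumptions.

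## 3. Jacobians of Couplings Which Preserve Uniqueness

We begin with a standard fact of linear algebra.

**Lemma 3.1.** Let $G$ and $G'$ be linear maps with $\operatorname{rank}G\ge2$. If $Gv$ and $G'v$ are linearly dependent for every $v$, then $G'$ is a multiple of $G$.

**Proof.** When $Gv\ne0$, write $G'v=c(v)Gv$. If $Gv$ and $Gv'$ are independent, then $c(v)=c(v+v')=c(v')$. If they are nonzero and dependent, compare both with a third vector whose image is independent of them. Thus, $c$ is constant on a dense set. □

**Theorem 3.1.** Let $A$ be rank-two connected, with antisymmetric diagonal blocks. Suppose that, for all $h_1,\dots,h_m$, the $m\times m$ matrix with entries

$$a_{ij}=h_i^TA_{ij}h_j$$

has no negative principal minor. Then there are weights $w_i>0$ such that

$$w_iA_{ij}+w_jA_{ji}^T=0,\qquad\forall i,j. \tag{3}$$

Every real solution of (3) is a multiple of $w$.

**Proof.** Note that $a_{ii}=0$. We use repeatedly that a product of two independent linear forms takes both signs. Each choice of vectors below is possible because it only requires finitely many nonzero polynomials to be nonzero at the same point.

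*Step 1.* Suppose that $i\ne j$ and $\operatorname{rank}A_{ij}\ge2$. The minor on $\{i,j\}$ gives $a_{ij}a_{ji}\le0$. Hence $A_{ij}h_j$ and $A_{ji}^Th_j$ are dependent for every $h_j$. By Lemma 3.1, $A_{ji}^T=-cA_{ij}$ with $c\ge0$.

*Step 2.* We show that $c>0$. Suppose that $A_{ji}=0$. Take a shortest directed path from $i$ to $j$ along nonzero blocks, and relabel it $1,\dots,k$. Then $k\ge3$, $\operatorname{rank}A_{1k}\ge2$, and

$$A_{l+1,l}\ne0\quad(l<k),\qquad A_{pl}=0\quad(l+2\le p\le k).$$

Fix $h_2,\dots,h_k$ so that $\gamma=A_{21}^Th_2\ne0$, $a_{l+1,l}\ne0$ for $2\le l<k$, and $A_{1k}h_k\notin\mathbb R\gamma$. Let $l\ge2$ be the least index with $A_{1l}h_l\notin\mathbb R\gamma$. Then $\alpha=a_{21}$ and $\beta=a_{1l}$ are independent linear forms in $h_1$.

In the submatrix on $\{1,\dots,l\}$, the only nonzero entry of the first column is $\alpha$. The entries of the first row which precede $\beta$ are constant multiples of $\alpha$. Its determinant is therefore

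$$\alpha\,(c'\alpha\pm\beta\,a_{32}a_{43}\cdots a_{l,l-1}),$$

for a constant $c'$. This is negative for some $h_1$, a contradiction.

The pairs with blocks of rank at least two thus form a connected undirected graph. Choose a spanning tree. Along its edges, (3) determines $w$ up to a common factor, and we may take $w>0$. Multiplying block row $i$ by $w_i$ does not change the sign of any minor, so we may assume that $w_i=1$ for all $i$.

*Step 3.* Suppose that $E=A_{jk}+A_{kj}^T\ne0$ for some pair, and choose such a pair at least distance in the tree. Let $I$ consist of the vertices other than $j$ on the tree path from $j$ to $k$. Every pair in $I\cup\{j\}$ except $\{j,k\}$ satisfies (3). Let $p\in I$ be the neighbor of $j$ on this path, so that $p\ne k$.

Fix $h_l$, $l\in I$, so that $\gamma=Eh_k\ne0$, $A_{jp}h_p\notin\mathbb R\gamma$, and $a_{ll'}\ne0$ on the tree edges within $I$. The graph on $I$ defined by $a_{ll'}\ne0$ is connected. In it, take a shortest path $k=l_1,\dots,l_s$ from $k$ to the set

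$$\{l\in I: A_{jl}h_l\notin\mathbb R\gamma\}.$$

The submatrix $B$ of $(a_{ll'})$ on this path is antisymmetric and tridiagonal, with nonzero entries next to the diagonal. In particular, the $(s,1)$ entry of its adjugate is nonzero.

Put $\alpha=\gamma^Th_j$ and $\rho_t=a_{jl_t}$. As linear forms in $h_j$, $\rho_1,\dots,\rho_{s-1}$ are multiples of $\alpha$, while $\rho_s$ is independent of $\alpha$. The minor on $\{j,l_1,\dots,l_s\}$ is

$$\det\begin{bmatrix}0&\rho^T\\-\rho+\alpha e_1&B\end{bmatrix}=\rho^T\operatorname{adj}(B)(\rho-\alpha e_1).$$

If $s$ is even, then $\operatorname{adj}(B)$ is antisymmetric, and the minor equals $-\alpha\,\rho^T\operatorname{adj}(B)e_1$. If $s$ is odd, then $\operatorname{adj}(B)=\pm vv^T$ with $v_1v_s\ne0$, and the minor equals $\pm(v^T\rho)(v^T\rho-v_1\alpha)$. In both cases, it is a product of two independent linear forms in $h_j$. This contradiction proves (3). □

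**Corollary 3.1.** Let $C$ be a continuously differentiable coupling which preserves uniqueness. At each $x\in K$ where $J(x)$ is rank-two connected, there are positive weights, unique up to a common factor, such that

$$w_i(x)J_{ij}(x)+w_j(x)J_{ji}(x)^T=0,\qquad\forall i,j. \tag{4}$$

When normalized by $w_1=1$, the weights are as smooth as $J$.

**Proof.** The blocks $J_{ii}$ are antisymmetric because $C$ is a coupling. Fiedler and Pták (Ref. 3) show that a square matrix $a$ has a negative principal minor if and only if there is a $t\neq0$ with $t_i(at)_i<0$ whenever $t_i\ne0$.

Suppose that this occurs for $a_{ij}=h_i^TJ_{ij}(x)h_j$ at an interior point $x$. Setting $y_i=x_i+\epsilon t_ih_i$ gives

$$g_i(x,y)=\epsilon^2t_i(at)_i+o(\epsilon^2),$$

which contradicts Theorem 2.1. By continuity, the minors are nonnegative on all of $K$, and Theorem 3.1 applies.

One spanning tree serves for all points near a given one. Along its edges, $w_j/w_i=\|J_{ij}\|/\|J_{ji}\|$ in the Frobenius norm, which gives the smoothness. □

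## 4. The Structure Theorem

We must now integrate (4), in which the weights are unknown functions. The key step is an algebraic lemma.

Let $V=V_1\oplus\cdots\oplus V_m$ be a finite-dimensional space with an antisymmetric bilinear form $S$. For $\mu\in\mathbb R^m$, define a symmetric bilinear form $q_\mu$ by

$$q_\mu(u,v)=(\mu_i-\mu_j)S(u,v),\qquad u\in V_i,\ v\in V_j. \tag{5}$$

Let $Q$ be the space of these forms. Let $U\subseteq\operatorname{Sym}^2V$ be the space of symmetric tensors annihilated by $Q$. We write $uv$ for the symmetric product, and allow a tensor to fill two arguments of a symmetric form.

**Lemma 4.1.** Suppose that $S$ has rank at least two on $V_i\times V_j$ for every edge $\{i,j\}$ of a spanning tree. If a symmetric 4-linear form $R$ satisfies $R(\eta,\eta')=0$ for all $\eta,\eta'\in U$, then $R=0$.

**Proof.** Call a pair $u\in V_i$, $v\in V_j$ free if $i=j$ or $S(u,v)=0$. For a free pair, $uv\in U$. The vectors of any one block which are free with a given $u\in V_i$ form a subspace of codimension at most one. Also, a form $q_\mu$ which vanishes on $V_i\times V_j$ for all tree edges has constant $\mu$, and is zero.

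We use induction on $m$. If $m=1$, then $U=\operatorname{Sym}^2V$, and the result is clear. Let $m\ge2$, let $a$ be a leaf with neighbor $b$, and let $V'=\bigoplus_{i\ne a}V_i$. Define $Q'$ and $U'$ for $V'$ as above. Since $U'\subseteq U$, the induction hypothesis shows that $R$ vanishes on $V'$.

For $\eta\in U'$, the form $R(\eta,\cdot,\cdot)$ annihilates $U$, so it equals some $q_\mu$. It vanishes on $V'$, so $\mu$ is constant off $a$. Hence there is a linear function $c$ on $U'$ with

$$R(\eta,u,v)=c(\eta)S(u,v),\qquad\eta\in U',\ u\in V_a,\ v\in V'. \tag{6}$$

*Step 1.* We claim that $c(vv')=0$ for every free pair in $V'$. If $(v,v')$ and $(v,v'')$ are both free, the symmetry of $R$ gives

$$c(vv')S(u,v'')=c(vv'')S(u,v'),\qquad u\in V_a. \tag{7}$$

If $v\in V_b$, then $v''$ may range over $V_b$. As a bilinear form in $(u,v'')$, the right side has rank at most one, so $c(vv')=0$.

For $v$ in another block, choose $v''\in V_b$ which is free with $v$ and has $S(\cdot,v'')\ne0$ on $V_a$. The case just treated gives $c(vv'')=0$, and (7) proves the claim.

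*Step 2.* Fix $u\in V_a$, and let $T=R(u,\cdot,\cdot,\cdot)$ on $V'$. By (6) and Step 1, $T$ vanishes whenever two of its arguments form a free pair.

Let $\{i,j\}$ be a tree edge not containing $a$, and let $v$ lie in one block of $V'$. On $V_i\times V_j$, the form $T(v,\cdot,\cdot)$ vanishes wherever $S$ does. By Lemma 3.1, it is a multiple of $S$. It also vanishes when its argument in $V_i$ is free with $v$, so its rank is at most one. Hence it is zero. By linearity, the same holds for every $v\in V'$.

*Step 3.* If $v\in V'$ and $S(u,v)=0$, then (6) shows that $T(v,\cdot,\cdot)\in Q'$. By Step 2, this form is zero.

Suppose that $S(u,v_0)\ne0$ for some $v_0\in V_b$. Then $V'$ is spanned by $v_0$ and the kernel of $S(u,\cdot)$ in $V'$. Since $(v_0,v_0)$ is free, $T(v_0,v_0,v_0)=0$. Thus, $T=0$. Such vectors $u$ span $V_a$, so $R(V_a,V',V',V')=0$.

Every monomial of $R(h,h,h,h)$ therefore has degree at least two in $h_a$. The same is true for a second leaf $a'$. Hence

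$$R(h,h,h,h)=6R(h_a,h_a,h_{a'},h_{a'})=0,$$

because $h_ah_a$ and $h_{a'}h_{a'}$ belong to $U$. □

We now introduce homogeneous coordinates. Consider pairs $(\xi,\zeta)\in\mathbb R^{n+m}\times\mathbb R^{n+m}$, with blocks $\xi_i,\zeta_i\in\mathbb R^{n_i+1}$, and the nondegenerate symmetric form

$$\langle(\xi,\zeta),(\xi',\zeta')\rangle=\xi^T\zeta'+\zeta^T\xi'.$$

A subspace is isotropic if this form vanishes on it. Its dimension is then at most $n+m$, and in the case of equality it is its own orthogonal complement. The isotropic subspaces of dimension $n+m$ are the antisymmetric linear relations

$$L=\{(\xi,\,M\xi+N^T\nu): N\xi=0,\ \nu\in\mathbb R^r\},\qquad M^T=-M. \tag{8}$$

Indeed, if $D=\ker N$ is the projection of $L$ onto the first factor, then $L$ contains $\{0\}\times D^\perp$ and defines an antisymmetric map of $D$ into itself.

Given positive functions $\tau_i$, let $z(x)=(\xi,\zeta)$ have the blocks

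$$\xi_i=\tau_i(x)\begin{bmatrix}x_i\\1\end{bmatrix},\qquad
\zeta_i=\tau_i(x)\begin{bmatrix}C_i(x)\\-x_i^TC_i(x)\end{bmatrix}. \tag{9}$$

Write $z=z^1+\cdots+z^m$, where $z^i$ retains only block $i$. Direct multiplication gives

$$\langle z^i(x),z^i(y)\rangle=-\tau_i(x)\tau_i(y)\,g_i(x,y). \tag{10}$$

**Theorem 4.1.** Let $C$ be a coupling which is four times continuously differentiable on a neighborhood of $K$. Suppose that $J(x)$ is rank-two connected at every $x\in K$. Then the following statements are equivalent:

(i) $C$ preserves uniqueness;

(ii) $C$ satisfies (2), so that every function $f+C$ is projectively partitionable with partitions $f_i$;

(iii) there are continuous positive functions $\tau_i$ and a fixed subspace $L$ of the form (8) such that $z(x)\in L$ for all $x\in K$.

**Proof.** By (10), (iii) implies (ii). We saw in Section 2 that (ii) implies (i).

Assume (i). Take the normalized weights of Corollary 3.1, and let $\tau_i=\sqrt{w_i}$. Then $z$ is continuous on $K$ and three times continuously differentiable in the interior, where we work. Subscripts on $z$ denote derivatives in constant directions.

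*Step 1.* At a given point, let $V_i=\mathbb R^{n_i}$, and define

$$S(u,v)=\sum_iw_iu_i^T(Jv)_i,\qquad q^i(u,v)=w_i[u_i^T(Jv)_i+v_i^T(Ju)_i].$$

By (4), $S$ is antisymmetric, and it satisfies the hypothesis of Lemma 4.1. Moreover, $\sum_i\mu_iq^i$ is the form $q_\mu$ of (5). Thus, the $q^i$ sum to zero and span a space of dimension $m-1$.

Differentiating (10) in $x$ and $y$, and then setting $y=x$, we find

$$\langle z^i,z^i\rangle=0,\qquad\langle z^i,z_u\rangle=0,\qquad\langle z^i_u,z^i_v\rangle=q^i(u,v).$$

Summing the third identity and differentiating the second, we obtain

$$\langle z_u,z_v\rangle=0,\qquad\langle z^i,z_{uv}\rangle=-q^i(u,v),\qquad\langle z,z_{uv}\rangle=0. \tag{11}$$

The trilinear form $\langle z_{uv},z_{v'}\rangle$ is symmetric in $(u,v)$. By the first identity of (11), it is antisymmetric in $(v,v')$. Any trilinear form with these two properties vanishes, so

$$\langle z_{uv},z_{v'}\rangle=0. \tag{12}$$

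*Step 2.* We show that the second derivatives are mutually orthogonal. Differentiating (12) gives

$$R(u,v,u',v'):=\langle z_{uv},z_{u'v'}\rangle=-\langle z_{uvu'},z_{v'}\rangle. \tag{13}$$

Hence $R$ is symmetric in all four arguments.

Let $Y$ be the span of $z^1,\dots,z^m$ and the $n$ first partial derivatives of $z$. By (9), the $\xi$-parts of these $n+m$ vectors span $\mathbb R^{n+m}$, so the vectors are independent. By Step 1, $Y$ is isotropic. Therefore, $Y^\perp=Y$.

For $\eta\in U$, let $z_\eta$ be the corresponding combination of second derivatives. Equations (11) and (12) show that $z_\eta\in Y^\perp=Y$. Consequently,

$$R(\eta,\eta')=\langle z_\eta,z_{\eta'}\rangle=0,\qquad\forall\eta,\eta'\in U.$$

Lemma 4.1 now gives $R=0$.

*Step 3.* Let $L(x)$ be the span of $z$ and its first and second derivatives at $x$. We have shown that $L(x)$ is isotropic.

The linear map $\omega\mapsto(\langle z^i,\omega\rangle)_{i=1}^m$ vanishes on the span of $z$ and its first derivatives, which has dimension $n+1$. By (11), it has rank $m-1$ on the span of the second derivatives. Hence $L(x)$ has dimension $n+m$, and $L(x)^\perp=L(x)$.

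*Step 4.* We show that $L(x)$ is constant. By (11)–(13), the third derivatives of $z$ are orthogonal to $z$ and to its first derivatives.

Fix five directions, numbered $1,\dots,5$. Let $\theta_{ab}$ be the product of the second derivative in directions $a,b$ with the third derivative in the other three directions. Differentiating $R=0$ gives $\theta_{ab}=-\theta_{cd}$ for disjoint pairs. Therefore,

$$\theta_{12}=-\theta_{34}=\theta_{51}=-\theta_{23}=\theta_{45}=-\theta_{12},$$

and all these products vanish. Thus, the third derivatives belong to $L(x)^\perp=L(x)$.

Locally, we may select a basis of $L(x)$ from $z$ and its first and second derivatives. The derivatives of this basis lie in its span, so the span is locally constant. Since the interior of $K$ is connected, $L(x)$ is a fixed subspace $L$. By continuity, $z(x)\in L$ on all of $K$. □

## 5. Homogenization and Sensitivity Analysis

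We first show that $L$ determines the coupling and converts the problem into a partitionable one. Let $\Pi(x)$ be the subspace of all $(\xi,\zeta)$ of the form

$$\xi_i=t_i(x_i,1),\qquad\zeta_i=(v_i,-x_i^Tv_i),\qquad t_i\in\mathbb R,\ v_i\in\mathbb R^{n_i}.$$

Following Andersen and Ye (Ref. 11), define

$$\hat K_i=\{t(x_i,1):t>0,\ x_i\in K_i\},\qquad\hat f_i(t(x_i,1))=t\,(f_i(x_i),-x_i^Tf_i(x_i)).$$

The cones $\hat K_i$ are convex, although not closed. The computation behind (10) shows that $\hat f_i$ is monotone if and only if $f_i$ is. With the matrices of (8), put

$$\hat F(\xi,\nu)=\begin{bmatrix}\hat f(\xi)+M\xi+N^T\nu\\-N\xi\end{bmatrix},\qquad\hat K=\hat K_1\times\cdots\times\hat K_m\times\mathbb R^r.$$

This function satisfies (1), with partitions $\hat f_1,\dots,\hat f_m,0$.

**Theorem 5.1.** Let $C$ satisfy the hypotheses of Theorem 4.1 and preserve uniqueness. Then:

(i) $L\cap\Pi(x)=\mathbb Rz(x)$ for every $x\in K$, and $C$ is a rational function determined by $L$;

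(ii) $x$ solves VI($f+C,K$) if and only if VI($\hat F,\hat K$) has a solution $(\xi,\nu)$ in which each $\xi_i$ is a positive multiple of $(x_i,1)$.

**Proof.** An element of $L\cap\Pi(x)$ is orthogonal to every $z(y)$, so

$$\sum_i\tau_i(y)(y_i-x_i)^T[v_i-t_iC_i(y)]=0,\qquad\forall y\in K.$$

Put $y=x+\epsilon h$, where $h$ ranges over the open set $\operatorname{int}K-x$. Dividing by $\epsilon$ and letting $\epsilon\downarrow0$ gives $v_i=t_iC_i(x)$. Dividing by $\epsilon^2$ then gives

$$\sum_i\tau_i(x)t_i\,h_i^T(J(x)h)_i=0.$$

Thus, the numbers $\tau_i(x)t_i$ solve (4). They are proportional to the numbers $\tau_i(x)^2$, so the element is a multiple of $z(x)$.

The line $L\cap\Pi(x)$ is defined by linear equations in $(t,v)$ whose coefficients are affine in $x$. By Cramer's rule, $C_i=v_i/t_i$ is rational. This proves (i).

For (ii), let $\xi_i=t_i(x_i,1)$ with $t_i>0$, and let $\zeta=M\xi+N^T\nu$. The pair $(\xi,\nu)$ is a solution exactly when $N\xi=0$ and each $\hat f_i(\xi_i)+\zeta_i$ is orthogonal to $\xi_i$ and lies in the dual cone of $\hat K_i$.

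Since $\xi_i^T\hat f_i(\xi_i)=0$, the first two conditions say that $(\xi,\zeta)\in L\cap\Pi(x)$. By (i), they hold exactly for the positive multiples of $z(x)$. For these,

$$\hat f_i(\xi_i)+\zeta_i=t_i\,(F_i(x),-x_i^TF_i(x)),$$

and the dual cone condition reads $F_i(x)^T(y_i-x_i)\ge0$ for all $y_i\in K_i$. □

The subspaces (8) depend on $(n+m)(n+m-1)/2$ parameters, so the couplings in question form a finite-dimensional family. On the whole space, only the weighted partitionable ones remain.

**Theorem 5.2.** Let $K=\mathbb R^n$, and let $C$ satisfy the hypotheses of Theorem 4.1. Then $C$ preserves uniqueness if and only if there are constants $w_i>0$, an antisymmetric matrix $A$, and a vector $b$ such that

$$w_iC_i(x)=(Ax+b)_i,\qquad i=1,\dots,m. \tag{14}$$

**Proof.** Sufficiency follows from (2) with $\tau_i=\sqrt{w_i}$.

For necessity, fix $k$ and divide all the scales by $\tau_k$. This preserves (11) and the inclusion $z(x)\in L$. Let $u$ be a direction in block $k$. Since $\tau_k=1$, the $\xi_i$-part of $z_{uu}$ is $(\partial_u^2\tau_i)(x_i,1)$ for every $i$. Also,

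$$\langle z^i,z_{uu}\rangle=-q^i(u,u)=0.$$

Hence $z_{uu}\in L\cap\Pi(x)$. Its coefficient $t_k$ is zero, so $z_{uu}=0$ by Theorem 5.1.

Each ratio $\tau_i/\tau_k$ is therefore affine in $x_k$. Being positive on $\mathbb R^{n_k}$, it is independent of $x_k$. Since $k$ was arbitrary, all ratios $\tau_i/\tau_j$ are constant, and (4) holds with constant weights.

The form $\sum_iw_iu_i^T\partial_v\partial_{v'}C_i$ is then antisymmetric in $(u,v)$ and symmetric in $(v,v')$. It vanishes, and (14) follows. □

The global sensitivity inequalities of Ref. 1 extend to the larger class. No smoothness or rank condition is needed here.

**Theorem 5.3.** Let $C$ satisfy (2). Let $x$ solve VI($f+C,K$), let $x^*$ solve VI($f^*+C,K$), and put $\omega_i=\tau_i(x)\tau_i(x^*)$. Then

$$\sum_i\omega_i[f_i^*(x_i^*)-f_i(x_i)]^T(x_i^*-x_i)\le0.$$

If the $f_i$ are strictly monotone and $x\ne x^*$, then

$$\sum_i\omega_i[f_i^*(x_i^*)-f_i(x_i^*)]^T(x_i^*-x_i)<0.$$

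**Proof.** In each block, the two variational inequalities give

$$[f_i^*(x_i^*)-f_i(x_i)]^T(x_i^*-x_i)+g_i(x^*,x)\le0.$$

Multiply by $\omega_i$, add, and use (2). The second inequality follows from the first by strict monotonicity. □

When only one partition is perturbed, the second sum has a single term and its weight cancels. The direction of the response is then constrained exactly as in the partitionable case.

## 6. Examples and an Application to Finite Games

Our first example shows that Theorem 5.2 fails on an orthant, the feasible set of the models in Ref. 1. We write $\mathbf 1$ for a vector of ones.

**Example 6.1.** Let $m=3$ and $K_i=\mathbb R^d_+$, with $d\ge2$. Put $\lambda=1+\mathbf 1^Tx_3$, and let

$$C_1=-x_2/\lambda,\qquad C_2=\lambda x_1+x_3,\qquad C_3=-x_2-(x_1^Tx_2)\mathbf 1.$$

One may regard $\lambda$ as an exchange rate between the first two sectors, set by the third. No $C_i$ depends on $x_i$. The blocks

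$$J_{12}=-I/\lambda,\qquad J_{21}=\lambda I,\qquad J_{23}=-J_{32}^T=I+x_1\mathbf 1^T$$

are nonsingular on $K$, so $J$ is rank-two connected. With $\lambda'=1+\mathbf 1^Ty_3$, we have

$$\begin{aligned}
\lambda\lambda'g_1&=-(\lambda'x_2-\lambda y_2)^T(x_1-y_1),\\
g_2&=(\lambda x_1-\lambda'y_1)^T(x_2-y_2)+(x_3-y_3)^T(x_2-y_2),\\
g_3&=-(x_2-y_2)^T(x_3-y_3)-(\lambda-\lambda')(x_1^Tx_2-y_1^Ty_2).
\end{aligned}$$

These expressions sum to zero, so (2) holds with scales $(\lambda,1,1)$. This nonlinear coupling therefore preserves uniqueness.

**Example 6.2.** Let $m=3$, and let $a_{12}(x_1,x_2)$, $a_{23}(x_2,x_3)$, $a_{31}(x_3,x_1)$ be any biaffine functions which are positive on $K$. Define

$$\tau_1=a_{23},\qquad C_1=(a_{31}\nabla_{x_1}a_{12}-a_{12}\nabla_{x_1}a_{31})/a_{23},$$

and define the other components cyclically. Let $M$ be the antisymmetric matrix with zero diagonal blocks such that $a_{ij}=(x_i,1)^TM_{ij}(x_j,1)$ for these three pairs. Substitution in (9) gives $\zeta=M\xi$. By (10), every such $C$ satisfies (2) and preserves uniqueness.

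In finite games, the scales cannot vary, and the rank condition is needed at only one point. Let $K_i$ be the simplex of mixed strategies of player $i$, written in affine coordinates. Let $\pi_i$ be the expected payoff, which is affine in each block, and let $C_i=-\nabla_{x_i}\pi_i$.

**Theorem 6.1.** Suppose that $J$ is rank-two connected at some mixed profile. Then the following statements are equivalent:

(i) for all strictly convex, continuously differentiable functions $\phi_i$, the game with payoffs $\pi_i(x)-\phi_i(x_i)$ has a unique Nash equilibrium;

(ii) there are constants $w_i>0$ and biaffine functions $\pi_{ij}(x_i,x_j)=-\pi_{ji}(x_j,x_i)$ such that $w_i\pi_i-\sum_{j\ne i}\pi_{ij}$ is independent of $x_i$ for every $i$.

**Proof.** The equilibria are the solutions of VI($\nabla\phi+C,K$), and one exists because $K$ is compact. Statement (ii) gives $\sum_iw_ig_i=0$, and hence (i).

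Assume (i). By Theorem 2.1, $C$ preserves uniqueness. Choose an open box in $K$ on which $J$ is rank-two connected and each block $J_{ij}$ is either identically zero or nowhere zero. Corollary 3.1 gives smooth weights there.

Let $\operatorname{rank}J_{ij}\ge2$, and fix $k$. We claim that $w_j/w_i$ is independent of $x_k$. Say that $l$ is near $k$ if $l=k$ or $J_{lk}\ne0$. By (4), this relation is symmetric. If $l$ is near $k$, then $w_l/w_k$ is independent of $x_k$, because $J_{lk}$ and $J_{kl}$ are. This proves the claim when both $i$ and $j$ are near $k$.

Otherwise, we may assume that $j$ is not near $k$. Then $k\notin\{i,j\}$, $J_{ji}$ is independent of $x_k$, and $J_{ki}$ is independent of $x_j$. By (4), equality of the mixed derivatives of $C_i$ in directions $h_j$ and $h_k$ reads

$$[\partial_{h_k}(w_j/w_i)]\,J_{ji}^Th_j=[\partial_{h_j}(w_k/w_i)]\,J_{ki}^Th_k.$$

As a linear function of $h_j$, the right side has rank at most one. Since $J_{ji}$ has rank at least two, the claim follows.

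The weights may thus be taken constant. As in Theorem 5.2, we obtain (14) on the box, and then on $K$ because $C$ is a polynomial. The diagonal blocks of $A$ vanish. Statement (ii) now holds with

$$\pi_{ij}=-x_i^TA_{ij}x_j-(b_i^Tx_i-b_j^Tx_j)/(m-1).\qquad\square$$

The games in (ii) are weighted versions of the zero-sum polymatrix games studied by Cai *et al.* (Ref. 13). Uniqueness of their regularized equilibria is known [see Ref. 2 and Leonardos *et al.* (Ref. 14)]. The contribution of Theorem 6.1 is the converse.

We close by showing that both parts of the rank condition are needed.

**Example 6.3.** If $m=2$ and $C_1=0$, then $C_2$ may be any continuous function of $x_1$, and uniqueness is preserved. Thus, strong connectivity cannot be omitted.

Nor can rank two be replaced by rank one. Let

$$C_1=\exp(\mathbf 1^Tx_2)\,\mathbf 1,\qquad C_2=-(\mathbf 1^Tx_1)\,\mathbf 1.$$

Then $g_1g_2\le0$, so $C$ preserves uniqueness by Theorem 2.1. Suppose that (2) held, and write $s=\mathbf 1^Tx_2$ and $s'=\mathbf 1^Ty_2$. Letting $y\to x$ gives $\tau_1/\tau_2=\exp(-s/2)$. Equation (2) then requires $2\sinh((s-s')/2)=s-s'$, which is false for $s\ne s'$.

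With scalar blocks, even linear couplings are hard to recognize. The nonzero principal minors of

$$\begin{bmatrix}0&G\\-I&0\end{bmatrix}$$

are those of $G$. This coupling therefore preserves uniqueness exactly when $G$ has no negative principal minor. Deciding that property for integer matrices is co-NP-complete, as shown by Tseng (Ref. 15). For a rank-two connected linear coupling, it suffices to find a positive solution of the linear equations (3).
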